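\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\paradot}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\leqa}{\stackrel{+}{\le}}
\newcommand{\geqa}{\stackrel{+}{\ge}}
\newcommand{\geqm}{\stackrel{\times}{\ge}}
\newcommand{\half}{\tfrac12}
\newcommand{\N}{\mathbb N}
\newcommand{\Ks}[2]{K_2(#1|#2{*})}
\newcommand{\Kc}[2]{K_3(#1|#2{*})}
\newcommand{\Kt}[2]{K_*(#1|#2{*})}

\title{\bf Sharp Gaps Between the Monotone Conditional Complexities
That Bound Future Prediction Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chernov and Hutter bounded the future loss of Solomonoff's predictor by a
prefix complexity that is monotone in its condition. They defined it in three
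ways, once by machines and twice by enumerable sets, and asked whether the
definitions agree. The machine version is known to exceed the others by an
unbounded amount. We prove that the two set versions also differ, and we find
the size of both gaps. At complexity $k$ the set versions differ by at most
$K(k)+O(1)$, and every valid bound $g(k)$ satisfies $\sum_k2^{-g(k)}<\infty$.
On conditions of length at most $n$, the largest excess of the machine version
is $\half\log n+O(\log\log n)$, half of the known upper bound. On pairs of
bounded complexity, a computable nondecreasing $g(n)$ bounds this excess, up
to a constant, exactly when $\sum_n4^{-g(n)}<\infty$. Passing to the set
versions therefore improves the loss bound by $\half\log n$ in some
environments, and never by essentially more.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
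%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Suppose that data are sampled from a computable measure $\mu$ and predicted
with the universal semimeasure $M$. The total expected loss is then at most of
order $K(\mu)$ \cite{Sol78}. Chernov and Hutter \cite{CH05} (see also the
journal version \cite{CHS07}) studied the loss that remains once a string $x$
has been seen. Their Theorems~1 and~7 say that, for every continuation $y$,
\begin{align}
 \log\frac{\mu(y|x)}{M(y|x)} &\;\leqa\; K(\mu|x)+K(\ell(x)),\label{eq:old1}\\
 \log\frac{\mu(y|x)}{M(y|x)} &\;\leqa\; \Kt{\mu}{x}+K(\lceil d_\mu(x)\rceil),
 \label{eq:old2}
\end{align}
where $d_\mu$ is the randomness deficiency. The purpose of \eqref{eq:old2} is
to get rid of the term $K(\ell(x))$, which is typically about $\log\ell(x)$.
This requires a complexity $K_*$ whose programs are not told where the
condition ends.

Three such complexities appear in \cite{CH05}. The official one, $K_*$, uses
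machines with two one-way input tapes. A second, which we write $K_3$, uses
enumerable sets of descriptions subject to three requirements. A third, $K_2$,
drops the last requirement. They satisfy $K_2\leqa K_3\leqa K_*$. Chernov and
Hutter suggested that the last requirement is superfluous, conjectured that
all three complexities agree, and listed the comparison as an open problem.
With the empty condition they do agree, since each is then ordinary prefix
complexity.

The closest later work is by Andreev, Posobin and Shen \cite{APS18}, on the
plain analogue of $K_*$. Their Theorem~8 separates prefix-stable from
prefix-free functions of the condition. It implies that $K_*$ is unbounded on
a set of pairs where $K_3$ is bounded, so the machine definition is not
equivalent to the others. That theorem gives no rate. It also does not
distinguish $K_2$ from $K_3$, because these two are bounded on exactly the
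same sets of pairs.

\paradot{What's new}
We show that the last requirement is not superfluous, and that the naive way
of meeting it is optimal. One can always meet it by writing the length $k$ of
a program in front of the program, at a cost of $K(k)$ bits. By
Theorem~\ref{thm:third}, any bound $g(k)$ on the cost satisfies
$\sum_k2^{-g(k)}<\infty$. Thus $K(k)$ is the least co-enumerable bound. The
three definitions are pairwise inequivalent, which completes the answer to the
problem of \cite{CH05}.

For machines, the naive simulation is to supply the length $n$ of the
condition, at a cost of about $\log n$ bits. This one is not optimal. Half as
many bits always suffice, and half are sometimes needed
(Theorem~\ref{thm:half}). At bounded complexity we obtain the exact criterion,
a Kraft inequality with squared weights (Theorem~\ref{thm:square}). The lower
bounds in these two theorems come from a weighted analysis of the strategy of
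\cite{APS18}. The matching simulations, and the construction behind
Theorem~\ref{thm:third}, are to our knowledge new.

Finally, \eqref{eq:old2} remains true with $K_2$ in place of $K_*$. We give
environments in which the future loss is $O(1)$ and the improved bound is
$O(\log\log n)$, while the right-hand sides of \eqref{eq:old1} and
\eqref{eq:old2} are both at least $\half\log n-O(1)$.

\paradot{Contents}
Sections~\ref{sec:not} and~\ref{sec:setup} fix notation and recall the three
definitions. Section~\ref{sec:machine} compares machines with sets.
Section~\ref{sec:third} states the result on the third requirement, and
Section~\ref{sec:post} draws the consequences for prediction.
Theorem~\ref{thm:third} is proved in Section~\ref{sec:proof}.
Section~\ref{sec:disc} describes what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation \& Definitions}\label{sec:not}
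%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Strings}
Strings are binary, logarithms have base $2$, and $\N=\{0,1,\dots\}$. The
length of $x$ is $\ell(x)$, and $x_{1:n}$ is its prefix of length $n$. We
write $x\preceq x'$ if $x$ is a prefix of $x'$, and then say that $x'$
\emph{prolongs} $x$. Proper prefixes are denoted by $\prec$. Two strings are
\emph{comparable} if one prolongs the other. A \emph{chain} is a set of
pairwise comparable strings.

\paradot{Asymptotic notation}
The relations $\leqa$ and $\geqa$ allow an additive constant, and $\geqm$
allows a positive constant factor. Constants may depend on the reference
machines and on a function $g$ named in the statement.

\paradot{Prefix complexity}
A real function is \emph{enumerable} if it is lower semicomputable, and
\emph{co-enumerable} if it is upper semicomputable. Prefix complexity $K(y|a)$
is defined by a universal machine that reads its program without an end
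marker. We use the coding theorem \cite{LV97} in the following form. If
$P(y|a)\ge0$ is enumerable, then $K(y|a)\leqa-\log P(y|a)$ for all $y$ and all
those $a$ for which $\sum_yP(y|a)\le1$.

\paradot{Semimeasures}
A semimeasure is a nonnegative function $\nu$ on strings, at most $1$ on the
empty string, with $\nu(x)\ge\nu(x0)+\nu(x1)$. We put
$\nu(y|x)=\nu(xy)/\nu(x)$. Fix a standard numbering $\mu^T$ of the enumerable
semimeasures. A complexity of $\mu$ means that of a \emph{code} $T$ with
$\mu^T=\mu$. Solomonoff's $M$ is an enumerable semimeasure with $M\geqm\nu$
for each enumerable semimeasure $\nu$. The deficiency of $x$ is
$d_\mu(x)=\log(M(x)/\mu(x))$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup}\label{sec:setup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The definitions in this section are those of \cite[Sections 5 and 6]{CH05}.

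\paradot{Machines}
A \emph{twice prefix machine} has a program tape and a condition tape, both
one-way and without end markers. The equation $U(p,x)=y$ means that $U$ halts
with output $y$, having read exactly $p$ and exactly $x$. For a fixed optimal
machine $U$,
\[
 \Kt yx=\min\{\ell(p): U(p,u)=y\text{ for some }u\preceq x\}.
\]
Two halting pairs $(p,u)$ with comparable programs and comparable conditions
belong to the same computation, so they are equal. Kraft's inequality
therefore gives, for every $x$,
\begin{equation}\label{eq:kraft}
 \sum\{2^{-\ell(p)}: u\preceq x,\ U(p,u)\text{ is defined}\}\;\le\;1,
\end{equation}
where the sum is over pairs $(p,u)$.

\paradot{Sets}
Consider the following requirements on an enumerable set $E$ of triples
$\langle p,x,y\rangle$.
\begin{enumerate}
\item For each $p,x$ there is at most one $y$ with $\langle p,x,y\rangle\in E$.
 We then write $E(p,x)=y$.
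\item If $E(p,x)=y$, $p\preceq p'$ and $x\preceq x'$, then $E(p',x')=y$.
\item If $E(p,x')=E(p',x)=y$, $p\preceq p'$ and $x\preceq x'$, then $E(p,x)=y$.
\end{enumerate}
We call $E$ \emph{stable} if it satisfies 1 and 2. It is \emph{$K_*$-correct}
if it satisfies all three. Fix an optimal stable set $E_2$ and an optimal
$K_*$-correct set $E_3$, and put
\[
 K_i(y|x{*})=\min\{\ell(p):E_i(p,x)=y\}\qquad(i=2,3).
\]
Optimality means that no set of the same class gives values smaller by more
than a constant.

Call a set of triples \emph{consistent} if any two of its triples with
comparable programs and comparable conditions have the same output. Stable
sets are consistent. Conversely, a consistent enumerable set becomes stable
when it is closed under requirement~2.

\paradot{Known facts}
By \cite[Section 6 and Lemma 8]{CH05}, for $u\preceq x$,
\begin{equation}\label{eq:basic}
 K(y|x)\leqa\Ks yx\leqa\Kc yx\leqa\Kt yx\leqa K(y|u)+K(\ell(u)).
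\end{equation}
We also need a fact about stopping. It combines the online colouring lemma of
Vovk and Pavlovic \cite{VP16}, given as Lemma~5.1 in \cite{APS18}, with the
construction in the proof of Theorem~1 of \cite{APS18}.

\begin{lemma}[\cite{VP16,APS18}]\label{lem:stop}
There is an algorithm with a one-way input tape that has the following
property. Let $A$ be an enumerable set in which every chain has at most $N$
elements. For each $x\in A$ there is an $i<N$ such that the algorithm, given
an index of $A$ and the numbers $N$ and $i$, halts after reading exactly $x$
on any tape that begins with $x$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Machines Versus Sets}\label{sec:machine}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A set may declare a description valid for a long condition and later extend it
to a shorter one. A machine that has read the long condition cannot do this.
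By \eqref{eq:basic}, the handicap costs at most $K(\ell(x))+O(1)$ bits. Its
true worst-case cost is half as large.

\begin{theorem}\label{thm:half}
For $n\ge5$ and all $x,y$ with $\ell(x)\le n$,
\[
 \Kt yx\;\le\;\Ks yx+\half\log n+O(\log\log n).
\]
For every $n\ge5$ there are $x,y$ with $\ell(x)\le n$, $\Kc yx=O(1)$ and
$\Kt yx\geqa\half\log n$.
\end{theorem}

The error term does not depend on the complexity of $y$. When that complexity
is bounded, the cost can be determined up to an additive constant.

\begin{theorem}\label{thm:square}
For a computable nondecreasing $g:\N\to\N$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_n4^{-g(n)}<\infty$.
\item[(ii)] $\Kt yx\leqa k+K(k)+g(\ell(x))$ for all $x,y$, where $k=\Ks yx$.
\item[(iii)] For each $C$, the difference $\Kt yx-g(\ell(x))$ is bounded above
 on the pairs with $\Kc yx\le C$.
\end{enumerate}
\end{theorem}

For example, $\half\log n+\half\log\log n$ extra bits are too few, while
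$\half\log n+(\half+\varepsilon)\log\log n$ are enough for each
$\varepsilon>0$.

\paradot{Upper bounds}
Say that a pair $(p,u)$ \emph{splits} if $E_2$ takes two different values on
pairs $(p',u')$ with $p'\succeq p$ and $u'\succeq u$. This property is
enumerable, and it passes from $u$ to the prefixes of $u$. If $(p,u)$ splits,
then $E_2(p,u)$ is undefined.

The idea is to cut the condition into about $\sqrt n$ blocks of length about
$\sqrt n$. Let $E_2(p,x)=y$, and let $u$ be $x$ cut back to the last block
boundary. If $(p,u)$ does not split, the machine can stop at $u$, so it needs
only the number of the block. If $(p,u)$ splits, the machine has enumerable
evidence that it is safe to read as far as $u$, so it needs only the position
inside the block. The next lemma handles the first case.

\begin{lemma}\label{lem:nosplit}
If $E_2(p,x)=y$, $u\preceq x$, and $(p,u)$ does not split, then
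$\Kt yx\leqa\ell(p)+K(\ell(u))$.
\end{lemma}

\begin{proof}
Given $u$, enumerate the pairs $(q,w)$ such that $E_2(q,u')=w$ for some
$u'\succeq u$. Accept a pair unless an earlier accepted pair has a comparable
program and a different output. Let $P(w|u)$ be the largest $2^{-\ell(q)}$
with $(q,w)$ accepted, or $0$ if there is none. This function is enumerable,
and $\sum_wP(w|u)\le1$ by Kraft's inequality.

The pair $(p,y)$ is accepted. Indeed, suppose $(q,w)$ blocked it, and let $p'$
be the longer of $p$ and $q$. Then $E_2(p',u')=w\ne y$ for some $u'\succeq u$,
so $(p,u)$ would split. The coding theorem now gives $K(y|u)\leqa\ell(p)$, and
\eqref{eq:basic} finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:half}]
Let $m$ be least with $4^m>n$. For a string $v$ with $\ell(v)<4^m$, let
$\hat v$ be its longest prefix of length divisible by $2^m$. Take $p$ of
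length $k=\Ks yx$ with $E_2(p,x)=y$. We show that
$\Kt yx\le k+m+O(\log m)$.

If $(p,\hat x)$ does not split, this follows from Lemma~\ref{lem:nosplit},
since $K(\ell(\hat x))\le m+O(\log m)$. So assume that $(p,\hat x)$ splits.
For $\ell(v)<4^m$ put
\[
 Q(v,w)=\max\{2^{-\ell(q)}:E_2(q,v)=w,\ (q,\hat v)\text{ splits}\},
 \qquad W(v)=\sum_wQ(v,w),
\]
with $\max\emptyset=0$. Both functions are enumerable given $m$. We have
$W(v)\le1$ by consistency, and $Q(x,y)\ge2^{-k}$.

\begin{claim}\label{cl:chain}
The sum of $W$ over any chain is at most $(m+1)2^m$.
\end{claim}

To prove the claim, extend the chain to an infinite sequence $\omega$. For
each $w$, let $\tau(w)$ be the uniform measure of the set of infinite
sequences $\pi$ such that $E_2(q,v)=w$ for some $q\prec\pi$ and
$v\prec\omega$. These sets are disjoint by consistency, so
$\sum_w\tau(w)\le1$.

Fix $w$ and a residue modulo $2^m$. Let $V$ consist of the $2^m$ prefixes of
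$\omega$ whose lengths have this residue and are below $4^m$. For each
$v\in V$ with $Q(v,w)>0$, choose a program $q_v$ attaining the maximum. These
programs are distinct. Indeed, if $v\prec v'$ in $V$, then
$v\preceq\widehat{v'}$. So $E_2(q_v,\widehat{v'})$ is defined, whereas
$(q_{v'},\widehat{v'})$ splits.

It follows that the programs $q_v$ of any one length have total weight
$\sum 2^{-\ell(q_v)}\le\tau(w)$. Let $l$ be their least length. The lengths
$l,\dots,l+m-1$ contribute at most $m\tau(w)$. All longer programs together
contribute at most $2^m2^{-l-m}\le\tau(w)$. Hence
$\sum_{v\in V}Q(v,w)\le(m+1)\tau(w)$. Summing over $w$ and over the $2^m$
residues proves the claim.

Let $j$ be the least number in $\{0,\dots,m-1\}$ with $W(x)>2^{-j-1}$, and let
$j=m$ if there is none. In either case $W(x)\le2^{-j}$. The coding theorem,
applied to $2^jQ(x,\cdot)$, gives
\begin{equation}\label{eq:saved}
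 K(y|x,m,j)\leqa k-j.
\end{equation}
Next, a machine that knows $m$ and $j$ can be made to read exactly $x$ by a
field of $m+j+O(\log m)$ bits, whose length is computable from $m$ and $j$.
If $j=m$, the field holds $\ell(x)$. If $j<m$, then $x$ belongs to the
enumerable set $\{v:W(v)>2^{-j-1}\}$. By Claim~\ref{cl:chain}, chains in this
set have at most $(m+1)2^{m+j+1}$ elements, and the field holds the number $i$
from Lemma~\ref{lem:stop}.

Our twice prefix machine reads a prefix program for $(m,j)$, then this field,
then $x$ from the condition tape, and finally the program given by
\eqref{eq:saved}. It uses $(m+j)+(k-j)+O(\log m)$ program bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square},
(i)$\Rightarrow$(ii)$\Rightarrow$(iii)]
The second implication follows from $K_2\leqa K_3$. For the first, define
block boundaries by $n_0=0$ and $n_{i+1}=n_i+2^{g(n_i)}$. If
$g(n_{i+1})=g(n_i)$, then
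\[
 2^{-g(n_i)}=\sum_{n_i\le n<n_{i+1}}4^{-g(n)}.
\]
The remaining indices $i$ have pairwise distinct values $g(n_i)$. Thus
$\sum_i2^{-g(n_i)}\le2+\sum_n4^{-g(n)}<\infty$, and the coding theorem gives
$K(n_i)\leqa g(n_i)$.

Let $E_2(p,x)=y$ with $\ell(p)=k$. Choose $i$ with $n_i\le\ell(x)<n_{i+1}$,
and put $u=x_{1:n_i}$. If $(p,u)$ does not split, Lemma~\ref{lem:nosplit}
gives (ii).

Otherwise use the following machine. It reads a prefix program for $k$, and
then the $k$ bits of $p$. For $j=0,1,\dots$ it performs three steps.
\begin{enumerate}
\item It reads program bits until it holds $g(n_j)$ bits after $p$, and
 interprets them as a number $r_j<2^{g(n_j)}$.
\item It reads the condition up to length $n_j+r_j$, obtaining a string $v_j$.
\item It waits until $(p,v_j)$ is seen to split or $E_2(p,v_j)$ is seen to be
 defined. In the first case it goes on to $j+1$. In the second it prints the
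 value and halts.
\end{enumerate}
The two events in step~3 exclude each other. After $p$, supply the $g(n_i)$-bit
representation of $\ell(x)-n_i$. For $j<i$ we have $n_j+r_j<n_{j+1}\le n_i$,
so $v_j\preceq u$ and $(p,v_j)$ splits. For $j=i$ we have $v_i=x$, and the
machine prints $y$. It has read $K(k)+k+g(n_i)\le K(k)+k+g(\ell(x))$ program
bits.
\end{proof}

\paradot{Lower bounds}
The strategy below is the one used for Theorem~8 of \cite{APS18}: move a
description to shorter and shorter conditions, and branch off as soon as the
opponent anticipates the next move. We attach weights to the opponent's
programs and keep track of the lengths.

\begin{lemma}\label{lem:climb}
Let $g:\N\to\N$ be computable and nondecreasing, with
$\sum_n4^{-g(n)}=\infty$. There is an enumerable set $F$ of pairs $(x,z)$ with
the following properties.
\begin{enumerate}
\item[(a)] If $(x,z)\in F$, then $x\preceq z$ and $(z,z)\in F$.
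\item[(b)] Pairs with comparable first components have equal second components.
\item[(c)] For each $c\in\N$, some $(x,z)\in F$ satisfies
 $\Kt zx>g(\ell(x))+c$.
\end{enumerate}
For $g=0$, the pair in (c) can be chosen with $\ell(z)\le c+1+(2^c+1)^2$ and
$K(z)=O(c+1)$.
\end{lemma}

\begin{proof}
We run one process for each $c$, all in parallel. Put $w(n)=2^{-g(n)-c}$. The
process works in rounds, and its first round starts from the string $0^c1$.

Consider a round that starts from a string $u$ of length $a$. Let $b$ be least
with $w(a+1)+\dots+w(b)>1$. It exists because $w\le1$ and $\sum w^2=\infty$,
and this sum of weights is at most~$2$. Put $z=u0^{b-a}$. For
$n=b,b-1,\dots,a+1$, add $(z_{1:n},z)$ to $F$ and wait for a computation
\[
 U(p,z_{1:j})=z\quad\text{with}\quad j\le n,\quad 2^{-\ell(p)}\ge w(n).
\]
If the computation found has $j=n$, go on to the next $n$. If it has $j<n$,
end the round and start a new one from $z_{1:n-1}1$. By \eqref{eq:kraft} and
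the choice of $b$, the case $j=n$ cannot occur for every $n$.

Property (a) is clear. The first components added in a finished round all
prolong $z_{1:n-1}0$, while those of later rounds prolong $z_{1:n-1}1$.
Different processes start from incomparable strings. This gives (b).

Let $e_s$ be the value of $n$ at which round $s$ ends. It is also the length
of the next starting string. Round $s$ leaves a halting computation of weight
at least $w(e_s)$, whose condition is a prefix of all later starting strings.
These computations have different outputs, so \eqref{eq:kraft} gives
$\sum_sw(e_s)\le1$. If there were infinitely many rounds, then, since $w$ is
nonincreasing,
\[
 \sum_{n>e_1}w(n)^2\;\le\;\sum_s w(e_s)\sum_{e_s<n\le e_{s+1}}w(n)\;\le\;2,
\]
contrary to our assumption. So some wait lasts forever, and this gives (c).

For $g=0$ at most $2^c$ rounds are finished, and $b-a=2^c+1$ in every round.
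This bounds $\ell(z)$. The string $z$ is computable from $c$ and the number of
its round.
\end{proof}

Given $F$, put $E(p,x')=z$ for every $p$, whenever $(x,z)\in F$ and
$x\preceq x'$. This set is stable by (b). It satisfies requirement~3 because
it ignores $p$. Hence $\Kc zx=O(1)$ on $F$. Property (c) now proves
(iii)$\Rightarrow$(i) in Theorem~\ref{thm:square}. For the lower bound in
Theorem~\ref{thm:half}, take $g=0$ and the largest $c$ with
$c+1+(2^c+1)^2\le n$. This completes the proofs of both theorems.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Third Requirement}\label{sec:third}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In a stable set, an object may have long programs under a short condition and
receive a common prefix of those programs under a longer condition.
Requirement~3 permits this only if the common prefix is valid under the short
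condition as well. The restriction looks harmless, since the weights of the
successively shorter programs of one object form a geometric series.
Nevertheless, it costs as much as announcing the length of the program.

\begin{theorem}\label{thm:third}
\leavevmode
\begin{enumerate}
\item[(i)] If $\Ks yx\le k$, then $\Kc yx\leqa k+K(k)$.
\item[(ii)] Let $g:\N\to\N$ be any function such that, for all $x,y,k$,
\[
 \Ks yx\le k\quad\Longrightarrow\quad\Kc yx\le k+g(k).
\]
Then $\sum_k2^{-g(k)}<\infty$.
\item[(iii)] For all large $n$ there are $x,y$ with $\ell(x)\le n$ and
\[
 \Kc yx-\Ks yx\;\geqa\;\log\log n.
\]
\end{enumerate}
\end{theorem}

Part (ii) makes no effectivity assumption on $g$. The proof is given in
Section~\ref{sec:proof}.

\begin{corollary}\label{cor:third}
A co-enumerable $g:\N\to\N$ satisfies the implication in (ii) up to an
additive constant if and only if $g(k)\geqa K(k)$. Moreover, there are pairs
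$x,y$ with arbitrarily large $k=\Ks yx$ and
\[
 \Kc yx\;>\;k+\log k+\log\log k.
\]
\end{corollary}

\begin{proof}
The first statement follows from (i), (ii) and the coding theorem. If the
second failed, then, using (i) for small complexities, the implication in (ii)
would hold for a function $g$ that equals $\log k+\log\log k+O(1)$ for large
$k$. For this $g$ the series diverges.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Posterior Bounds}\label{sec:post}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The proof of \eqref{eq:old2} in \cite[Section 7]{CH05} is written for
$K_*$-correct sets, so it already gives the bound with $K_3$. The same
construction works for $K_2$. We include the verification, since by
Theorem~\ref{thm:third} the resulting bound is strictly stronger.

\begin{theorem}\label{thm:post}
For every computable measure $\mu$ and all $x,y$ with $\mu(x)>0$,
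\[
 \log\frac{\mu(y|x)}{M(y|x)}\;\leqa\;\Ks\mu x+K(\lceil d_\mu(x)\rceil).
\]
\end{theorem}

\begin{proof}
For an integer $d$ and a code $T$, let $S_{d,T}$ be the enumerable set of
strings $u$ with
\[
 2^{-d}M(u)+\sum_{v\ne u,\ \ell(v)=\ell(u)}\mu^T(v)>1.
\]
Each $u\in S_{d,T}$ satisfies $2^d\mu^T(u)<M(u)$. With $\max\emptyset=0$, put
\begin{align*}
 \lambda_d(z,T)&=\max\{2^{-\ell(p)}:E_2(p,u)=T
   \text{ for some }u\in S_{d,T},\ u\preceq z\},\\
 f_d(z)&=\sum_T\lambda_d(z,T)\,2^d\mu^T(z).
\end{align*}
For an infinite sequence $\pi$, consider the strings $u\in S_{d,T}$ such that
$E_2(p,u)=T$ for some $p\prec\pi$. Let $R_{\pi,T}$ be the set of minimal such
strings. For fixed $\pi$, consistency shows that the sets $R_{\pi,T}$ are
disjoint and have a prefix-free union. For uniformly random $\pi$, the string
$z$ has a prefix in $R_{\pi,T}$ with probability at least $\lambda_d(z,T)$.
So for every prefix-free set $A$,
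\[
 \sum_{z\in A}f_d(z)
 \le\mathbf E_\pi\sum_T\sum_{u\in R_{\pi,T}}2^d\mu^T(u)
 \le\mathbf E_\pi\sum_T\sum_{u\in R_{\pi,T}}M(u)\le1.
\]
Let $\nu_d(z)$ be the supremum of $\sum_{v\in A}f_d(v)$ over all finite
prefix-free sets $A$ of prolongations of $z$. This is a semimeasure,
enumerable uniformly in $d$, and $\nu_d\ge f_d$. Since $M$ dominates
$\sum_d2^{-K(d)}\nu_d$, we get $M(z)\geqm2^{-K(d)}f_d(z)$.

Now let $\mu=\mu^T$ and $d=\lceil d_\mu(x)\rceil-1$. Then $x\in S_{d,T}$,
because $\mu$ is a measure and $2^{-d}M(x)>\mu(x)$. Also
$2^d\ge M(x)/(2\mu(x))$. Therefore
$M(xy)\geqm2^{-K(d)-\Ks Tx}M(x)\mu(y|x)$, as required.
\end{proof}

By Theorem~\ref{thm:half}, this improves \eqref{eq:old2} by at most
$\half\log n+O(\log\log n)$ after $n$ observations. An improvement of
$\half\log n-O(1)$ does occur, and it can account for nearly the whole bound.

\begin{corollary}\label{cor:env}
For every $n\ge5$ there are a deterministic computable measure $\mu$ and a
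string $x$, with $\ell(x)\le n$ and $\mu(x)=1$, such that:
\begin{enumerate}
\item[(i)] $\log(\mu(y|x)/M(y|x))\leqa0$ for all $y$;
\item[(ii)] $\Kc\mu x=O(1)$ for a suitable code of $\mu$, and
 $K(\lceil d_\mu(x)\rceil)=O(\log\log n)$;
\item[(iii)] for every code of $\mu$, both $\Kt\mu x$ and
 $K(\mu|x)+K(\ell(x))$ are at least $\half\log n-O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $F$ from Lemma~\ref{lem:climb} with $g=0$. Its second components form an
enumerable set $Z$, which is prefix free by (a) and (b). For $v\in Z$, let
$\mu_v$ be concentrated on $v0^\infty$. Let $(x,z)$ be the pair used for the
lower bound in Theorem~\ref{thm:half}, and put $\mu=\mu_z$.

(i) The function $P(v)=\max\{M(u):(u,v)\in F\}$ is enumerable, and its sum is
at most $1$ by (b). Hence $\sum_vP(v)\mu_v$ is an enumerable semimeasure. It
follows that $M(xy)\geqm P(z)\mu(xy)\ge M(x)\mu(y|x)$.

(ii) In the $K_*$-correct set built from $F$, replace each output $v$ by a
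code of $\mu_v$ computed from $v$. This gives the first assertion. The second
follows from
\[
 0\;\ge\; d_\mu(x)\;=\;\log M(x)\;\ge\;\log M(z)\;\geqa\;-K(z)\;\ge\;-O(\log n).
\]

(iii) From any code $T$ of $\mu$ we can recover $z$, by searching for $v\in Z$
with $\mu^T(v)>\half$. Thus $\Kt Tx\geqa\Kt zx\geqa\half\log n$. The other
assertion follows from \eqref{eq:basic}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:third}}\label{sec:proof}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For (i), define $E(qpr,x)=E_2(p,x)$ whenever $q$ is a prefix program for
$\ell(p)$ and $r$ is arbitrary. The strings $qp$ form a prefix-free set, so
$E$ is stable. Two comparable programs of $E$ contain the same $qp$, and hence
compute the same function of the condition. This gives requirement~3. If
$\Ks yx\le k$, pad an $E_2$-program to length $k$. It yields an $E$-program of
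length $k+K(k)$.

Parts (ii) and (iii) will follow from a finite statement. A \emph{table} is a
sequence of natural numbers $t_0\le t_1\le\dots\le t_h$ with
\begin{equation}\label{eq:table}
 \sum_{k=0}^h2^{k-t_k}>6.
\end{equation}

\begin{lemma}\label{lem:table}
There is a constant $c_0$ such that for every table there are $k\le h$ and
strings $x\preceq z$ with
\[
 \Ks zx\le k+c_0,\qquad \Kc zx>t_k,\qquad \ell(z)=O\bigl(4^h(t_h+1)\bigr).
\]
\end{lemma}

We enumerate a consistent set of triples, called \emph{requests}. After a
request $\langle p,x,z\rangle$ we wait for an \emph{answer}, that is, a string
$s$ of length $t_{\ell(p)}$ with $E_3(s,x)=z$. The aim is to make a single
object $z$ receive every program $p$ of length at most $h$, each under a
suitable prefix of $z$. At every step we also keep a different object that has
so far received exactly the same answers. This twin prevents the old answers
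from being used for $z$ under shorter conditions. Requirement~3 then forces
the answers to be nearly disjoint, and \eqref{eq:table} leaves no room for them.

\paradot{The tree}
Fix a table. Let $P$ be the set of strings of length at most $h$. Number the
strings of length $h$ lexicographically from $1$ to $L=2^h$. For $p\in P$, the
numbers of those that prolong $p$ form an interval $[a(p),b(p)]$. If
$p\preceq q$, the interval of $q$ lies inside that of $p$. Incomparable
strings have disjoint intervals. Put
\[
 P_i=\{p\in P:b(p)\le i\},\qquad D=1+\sum_{p\in P}t_{\ell(p)},\qquad
 r=1^h0\,1^{t_0}0\cdots1^{t_h}0.
\]
The strings $r$ of different tables are incomparable.

For $0\le i\le L$, a \emph{node of level $i$} is a prolongation of $r$ by
$(L-i)D$ bits. Thus $r$ is the only node of level $L$, and a node of level
$i\ge1$ has $2^D$ children of level $i-1$. For a node $z$ of level $0$, let
$z[i]$ be its prefix of level $i$. Note that a higher level means a shorter
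string. All nodes have length $O(4^h(t_h+1))$.

\paradot{The procedure}
We define a recursive procedure, called at a node $v$ of level $i$. If the
call terminates, it returns a node $z\succeq v$ of level $0$, the \emph{owner}
of $v$, and a map $\varphi$ on $P_i$ such that
\begin{equation}\label{eq:inv}
 \ell(\varphi(p))=t_{\ell(p)}\quad\text{and}\quad
 E_3\bigl(\varphi(p),z[a(p)]\bigr)=z\qquad(p\in P_i).
\end{equation}
At level $0$ it returns $v$ and the empty map. At level $i\ge1$ it does the
following.
\begin{enumerate}
\item It calls itself at each of the $2^D$ children of $v$.
\item There are at most $2^{D-1}$ possible maps, so two children return the
 same map $\varphi$. It chooses two such children. The owner $z$ of the first
 becomes the owner of $v$. The owner of the second is called the \emph{twin}
 at $v$.
\item For each $p$ with $b(p)=i$, it issues the request
 $\langle p,z[a(p)],z\rangle$ and waits for an answer. It sets $\varphi(p)$ to
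 be the first answer found.
\item It returns $z$ and $\varphi$.
\end{enumerate}
Call the procedure at $r$, for all tables in parallel.

\begin{claim}\label{cl:cons}
The set of all requests is consistent.
\end{claim}

\begin{proof}
Requests that belong to different tables have incomparable conditions. Take
two requests $\langle p,z[a(p)],z\rangle$ and $\langle p',z'[a(p')],z'\rangle$
of the same table, with comparable programs and comparable conditions. Let
$j=\max(a(p),a(p'))$. Since the conditions are comparable, $z[j]=z'[j]$. Since
the programs are comparable, their intervals meet, so $j\le b(p)$ and
$j\le b(p')$.

The first request was issued at the node $z[b(p)]$, whose owner is $z$. Owners
are inherited from children, so $z$ is also the owner of $z[j]$. In the same
way, $z'$ is the owner of $z'[j]$. This is the same node, and thus $z=z'$.
\end{proof}

The requests therefore generate a stable set. By the optimality of $E_2$,
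there is a single constant $c_0$ such that $\Ks zx\le\ell(p)+c_0$ for every
request $\langle p,x,z\rangle$.

\begin{claim}\label{cl:disj}
Suppose that the call at $r$ returns $z$ and $\varphi$.
\begin{enumerate}
\item[(a)] If $p,q\in P$ are incomparable, then so are $\varphi(p)$ and
 $\varphi(q)$.
\item[(b)] If $q,q'\in P$ are incomparable prolongations of $p$, then
 $\varphi(q)$ and $\varphi(q')$ do not both prolong $\varphi(p)$.
\end{enumerate}
\end{claim}

\begin{proof}
For $i\ge1$, let $z_i$ be the twin at $z[i]$. It prolongs $z[i]$ and differs
from $z$. It was returned together with the restriction of $\varphi$ to
$P_{i-1}$. By \eqref{eq:inv} and requirement~2, $E_3(\varphi(q),z_i)=z_i$
whenever $b(q)<i$. The consistency of $E_3$ now gives
\begin{equation}\label{eq:block}
 E_3(s,z[i])=z\ \text{ and }\ b(q)<i
 \quad\Longrightarrow\quad s\text{ and }\varphi(q)\text{ are incomparable}.
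\end{equation}

For (a), we may assume that $b(q)<a(p)$. Apply \eqref{eq:block} with
$s=\varphi(p)$ and $i=a(p)$.

For (b), we may assume that $b(q)<a(q')$. Suppose that both answers prolong
$\varphi(p)$. By \eqref{eq:inv},
\[
 E_3\bigl(\varphi(p),z[a(p)]\bigr)=z=E_3\bigl(\varphi(q'),z[a(q')]\bigr).
\]
Here $\varphi(p)\preceq\varphi(q')$, and $z[a(q')]\preceq z[a(p)]$ because
$a(q')\ge a(p)$. Requirement~3 yields $E_3(\varphi(p),z[a(q')])=z$. By
\eqref{eq:block}, $\varphi(p)$ is then incomparable with $\varphi(q)$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Suppose that the call at $r$ terminates, so that $\varphi$ is defined on
$P_L=P$. Let $J\subseteq\{0,\dots,h\}$ be such that $t_j\ge t_k+2$ whenever
$j>k$ are both in $J$. For $p$ of length $k\in J$, let $A_p$ be the set of
infinite sequences that begin with $\varphi(p)$, but not with any $\varphi(q)$
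such that $q\succ p$ and $\ell(q)\in J$.

The sets $A_p$ are pairwise disjoint. For comparable programs this holds by
definition, and for incomparable ones by Claim~\ref{cl:disj}(a). Each
$\varphi(q)$ in the definition of $A_p$ is longer than $\varphi(p)$, so it
matters only if it prolongs $\varphi(p)$. By Claim~\ref{cl:disj}(b), there is
at most one such $q$ of each length. Hence $A_p$ has uniform measure at least
\[
 2^{-t_k}\bigl(1-\tfrac14-\tfrac1{16}-\cdots\bigr)=\tfrac23\,2^{-t_k}.
\]
There are $2^k$ programs of length $k$, so
$\sum_{k\in J}2^{k-t_k}\le\frac32$.

For each value occurring in the table, keep only the largest index $k$ at
which it occurs. This retains at least half of the sum in \eqref{eq:table}.
Divide the retained indices into two sets according to the parity of $t_k$.
Each of them can serve as $J$. So the sum in \eqref{eq:table} is at most
$2\cdot2\cdot\frac32=6$, a contradiction.

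Thus the call at $r$ does not terminate. Its tree is finite, so some request
$\langle p,x,z\rangle$ has no answer. Put $k=\ell(p)$. Shorter programs could
be padded to length $t_k$, so $\Kc zx>t_k$. On the other hand,
$\Ks zx\le k+c_0$.
\end{proof}

\paradot{End of the proof}
Let $g$ be as in (ii), and put $t_k=\min_{j\ge k+c_0}(j+g(j))$. This sequence
is nondecreasing, and $\Ks yx\le k+c_0$ implies $\Kc yx\le t_k$. By
Lemma~\ref{lem:table}, none of its initial segments satisfies
\eqref{eq:table}. The lemma covers all tables, so $g$ need not be computable.
We conclude that
\[
 \sum_k2^{-c_0-g(k+c_0)}\;\le\;\sum_k2^{k-t_k}\;\le\;6,
\]
which proves (ii).

For (iii), take $t_k=k+c$ and $h=6\cdot2^c$. The lemma gives a pair with
$K_3-K_2>c-c_0$ and a condition of length $2^{O(2^c)}$. This length is at most
$n$ for some $c=\log\log n-O(1)$. Theorem~\ref{thm:third} is proved.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
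\section{Discussion}\label{sec:disc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Conclusion}
The three definitions of \cite{CH05} give three different complexities. In the
worst case, passing from stable to $K_*$-correct sets costs a full description
of the length of the program. Passing from sets to machines costs half a
description of the length of the condition. So the machine-based bound
\eqref{eq:old2} can still contain half of the logarithmic term that it was
designed to remove, in environments where the future loss is bounded. Among
the three, $K_2$ has the fewest requirements and gives the best loss bound.

\paradot{Other variants}
Our upper bounds compare these three definitions only. They do not say that
Theorem~\ref{thm:post} is close to the true loss in every environment. One can
also define a complexity monotone in the condition by a counting constraint,
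without any programs. In the plain setting this can be smaller by a factor of
up to two \cite[Theorem 9]{APS18}. Our simulation relies on the splitting of
individual programs and does not apply to that variant.

\paradot{Open problems}
Corollary~\ref{cor:third} determines the best co-enumerable bound on $K_3-K_2$
in terms of the complexity. We do not know whether the largest value of $K_3$
on pairs with $K_2\le k$ equals $k+K(k)+O(1)$ for every single $k$. In terms
of the length $n$ of the condition, our results place the largest value of
$K_3-K_2$ between $\log\log n-O(1)$ and $\half\log n+O(\log\log n)$. Its order
of growth remains open.

\end{document}
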